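\documentclass[journal]{IAENGtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Inference of locally prefix-preserving functional transducers by pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that functional, locally prefix-preserving transducers, without $\epsilon$-transitions or state outputs, can be identified in the limit from an informant, in time polynomial in the data read so far. For total functions, positive examples suffice. The theorem is due to Mendoza-Drosik, and we prove it with a different learner. Candidate states are pairs of strings taken from the examples, and a candidate is deleted when it cannot continue some example. No onward form, push-back or unification of paths is needed. A separate argument bounds the data: once an initial segment of the informant has used every transition of the trim target, suitable further examples, of total size polynomial in that segment, force convergence.
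\end{abstract}

\begin{IAENGkeywords}
functional transducers, nondeterminism, residuals, identification in the limit, grammatical inference
\end{IAENGkeywords}

\section{Introduction}

\IAENGPARstart{D}{eterministic} machines can be inferred by merging the states of a prefix tree, as RPNI~\cite{RPNI} does for automata and OSTIA~\cite{OSTIA} for subsequential transducers. Several results go beyond this setting. Residual automata can be learned from examples~\cite{RFSA}, and semi-deterministic transducers with translation queries~\cite{Beros}. Yokomori~\cite{Yokomori} learns deterministic two-tape automata from queries, using nondeterministic hypotheses. Boiret, Lemay and Niehren~\cite{BLN} learn all rational functions in a different representation, by first developing a normal form for transducers with look-ahead. Mendoza-Drosik~\cite{MD} extends state merging to functional, locally prefix-preserving transducers. His argument matches an onward prefix tree with the target and then follows the outputs through merges and push-backs.

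This paper proves the learnability theorem of~\cite{MD} with a simpler learner. We make no claim about the convergence of the merging procedure itself. The difficulty is that an example does not show how its output is divided among the transitions. We keep all divisions, delete those that cannot be continued, and always take the shortest remaining output. The proof consists of one induction, the observation that the states of the target are never deleted, and a choice of finitely many witnesses. It uses no outside result.

The general plan is borrowed. Comparing states on the known data goes back to Gold~\cite{Gold}. Drawing too many candidates from the examples, discarding what is refuted, and drawing more only when forced is the method of Ishizaka~\cite{Ishizaka}, of Yokomori~\cite{Yokomori} and of distributional learning~\cite{Yoshinaka}. Our deletion loop is a standard greatest fixed point computation. What we add is its use, together with the choice of shortest outputs, to align input with output and to obtain a limit that is itself locally prefix-preserving.

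A polynomial bound on time alone can also be met by slowing down an enumeration of all machines, as Pitt observed~\cite{Pitt}. Such a learner may wait for exponentially much data before it even considers the target. Ours enumerates no machines, and Theorem~\ref{data} shows that it has no such delay. That theorem is an addition to~\cite{MD} and is not used in the main proof.

\section{Assumptions}

Fix finite nonempty alphabets $\Sigma$ and $\Gamma$. A \emph{transducer} has finitely many states, an initial state $q_0$, some accepting states, and finitely many transitions $(q,a,y,q')$ with $a\in\Sigma$ and $y\in\Gamma^*$. The \emph{label} of a path is the pair formed by its input and its output. Pairs are concatenated componentwise. By $\mathcal L(q)$ we denote the set of labels of paths from $q$ to accepting states, and such a path from $q_0$ is an \emph{accepting path}.

A transducer is \emph{functional} if $\mathcal L(q_0)$ is the graph of a partial function $f$. We write $f(u)=\bot$ where $f$ is undefined. A transducer is \emph{unambiguous} if no input has two accepting paths. To \emph{trim} it is to remove everything, apart from $q_0$, that lies on no accepting path.

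As in~\cite{MD}, a transducer is \emph{locally prefix-preserving} if the following holds for all paths $\pi,\pi'$ from $q_0$: when the input and output of $\pi$ are prefixes of the input and output of $\pi'$ respectively, $\pi'$ begins with $\pi$. We use two immediate facts.
\begin{itemize}
\item[(A)] A functional, locally prefix-preserving transducer is unambiguous. Indeed, two accepting paths with the same input have the same label, so each begins with the other.
\item[(B)] Suppose that distinct transitions with the same source and input letter always have prefix-incomparable outputs. Then the transducer is locally prefix-preserving, because two paths that diverge on the same letter have incomparable outputs.
\end{itemize}

Throughout, the target $T$ is functional and locally prefix-preserving, and computes $f$. We may assume that it is trim. An \emph{informant} is an infinite sequence of examples $(u,f(u))$ in which every $u\in\Sigma^*$ occurs. The size of an example is one plus its number of letters.

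In~\cite{MD}, $f$ is total on $\Sigma^+$ and only positive examples are shown. This is a special case: the learner prepends $(\epsilon,\bot)$ to its data for as long as $(\epsilon,\epsilon)$ has not appeared, so from some point on it reads an informant in our sense.

\begin{theorem}\label{main}
There is an algorithm that, given the first $n$ examples of an informant, returns an unambiguous transducer consistent with them, in time polynomial in their total size. For every functional, locally prefix-preserving target $T$ and every informant for it, the algorithm returns the same transducer for all large $n$. This transducer is equivalent to $T$, is locally prefix-preserving, and has no two states with the same relation.
\end{theorem}

\section{Initialization}

The \emph{residual} of a pair $p=(u,x)\in\Sigma^*\times\Gamma^*$ is
\[
f_p(v)=\begin{cases} z & \text{if } f(uv)=xz,\\
\bot & \text{if there is no such word } z.\end{cases}
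\]
This is the derivative of a relation, also used in~\cite{MD}.

\begin{lemma}\label{residual}
If a path of $T$ from $q_0$ to $q$ has label $p$, then $\mathcal L(q)$ is the graph of $f_p$.
\end{lemma}
\begin{proof}
Let $p=(u,x)$. If $(v,z)\in\mathcal L(q)$, then $f(uv)=xz$. Conversely, if $f(uv)=xz$, then some accepting path has label $(uv,xz)$. By local preservation of prefixes it begins with the given path, and its remainder shows that $(v,z)\in\mathcal L(q)$.
\end{proof}

So states can be named by pairs, and we have to decide which pairs to use. Longest common prefixes do not settle this. Let $f(a^{2n}b)=0^n1$ for $n\ge1$, and let $f$ map all other nonempty words over $\{a,b\}$ to $2$. This function is computed by two deterministic branches, whose first outputs are $0$ and $2$, so it belongs to our class by (B). Given enough data, the tree of~\cite[Section III]{MD} contains a path labelled $(a^i,0^i)$ for any given $i\ge1$. The shortest input in the domain of $f_{(a^i,0^i)}$ is $a^ib$, so these residuals are all different. By Lemma~\ref{residual}, no target has paths with all these labels. The matching of tree edges with target edges in~\cite{MD} therefore needs a further assumption.

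We avoid the decision. Let $U_j$ consist of $\epsilon$ and all prefixes of the inputs of the first $j$ examples. Let $F_j$ consist of $\epsilon$ and all factors (contiguous substrings) of their outputs. The \emph{candidates of level $j$} are the pairs in
\[
K_j=U_j\times F_j .
\]
We order pairs lexicographically, so that $(\epsilon,\epsilon)$ comes first.

\section{Inference algorithm}

Let $D$ be the set of inputs of the $n$ examples read so far. For $p=(u,x)$, the value $f_p(v)$ is \emph{known} if $uv\in D$. Two pairs $p,p'$ are \emph{compatible} if $f_p(v)=f_{p'}(v)$ whenever both values are known. Here $\bot$ counts as a value.

Fix a level $j$. For $X\subseteq K_j$, $p\in X$ and $a\in\Sigma$, let $Y_X(p,a)$ be the set of those $y\in F_j$ for which $p\cdot(a,y)$ is compatible with a member of $X$. We call $p$ \emph{stuck in $X$} if there is a known value $z=f_p(v)\ne\bot$ such that either
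\begin{itemize}
\item $v=\epsilon$ and $z\neq\epsilon$, or
\item $v$ begins with a letter $a$ and no prefix of $z$ lies in $Y_X(p,a)$.
\end{itemize}
The set $X$ is \emph{closed} if none of its members is stuck in it.

To \emph{prune} $K_j$, start with $X=K_j$ and delete stuck members one at a time until $X$ is closed. Since $Y_X(p,a)$ grows with $X$, no member of a closed subset of $X$ is stuck in $X$. Hence pruning yields the largest closed subset of $K_j$, whatever the order of deletions.

The algorithm has three steps.
\begin{enumerate}
\item Prune $K_0,K_1,\dots,K_n$ in turn. Stop at the first level whose result $X$ contains $(\epsilon,\epsilon)$.
\item Build a transducer $H$ with states $X$ and initial state $(\epsilon,\epsilon)$. A state $p$ accepts if $f_p(\epsilon)$ is known and equals $\epsilon$. For all $p$, $a$ and every prefix-minimal $y\in Y_X(p,a)$, add the transition $(p,a,y,p')$, where $p'$ is the first member of $X$ compatible with $p\cdot(a,y)$.
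\item If $H$ is unambiguous and consistent with the $n$ examples, trim it and return it. Otherwise, or if step 1 found no level, return the transducer with one separate path from the initial state for each distinct positive example.
\end{enumerate}

The result is always unambiguous and consistent. If the examples have total size $N\ge1$, then $|F_j|\le N^2$ and $|K_j|\le N^3$, and each compatibility test is a comparison of examples. So steps 1 and 2 take polynomial time. The transducer $H$ is ambiguous exactly when the product $H\times H$, synchronised on input, has an accepting path through a pair of distinct transitions. This is a reachability test (the squaring method, see~\cite{Squaring}). If $H$ is unambiguous, its accepting path on a given input, if any, is also found by a graph search. Thus the whole algorithm runs in polynomial time.

\section{Proof of learning in the limit}

Say that the first $k$ examples \emph{cover} $T$ if every transition of $T$ lies on the accepting path of one of them. Fix such a $k\ge1$. It exists because $T$ is trim: if $T$ has $m$ states, it suffices to have seen all inputs shorter than $2m$.

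We first study the \emph{ideal run}, in which steps 1 and 2 are performed on the levels $0,\dots,k$ with $D=\Sigma^*$. All values are then known, so two pairs are compatible exactly when their residuals are equal.

\begin{lemma}\label{survive}
In the ideal run, step 1 finds a level.
\end{lemma}
\begin{proof}
Let $P$ consist of those pairs in $K_k$ that label paths of $T$ from $q_0$. It contains $(\epsilon,\epsilon)$, so it is enough to show that $P$ is closed at level $k$.

Let $p\in P$ label a path to $q$, and let $f_p(v)=z\ne\bot$. By Lemma~\ref{residual}, some path from $q$ has label $(v,z)$. If $v=\epsilon$, then $z=\epsilon$. Otherwise let $(q,a,y,q')$ be the first transition of this path. One of the first $k$ examples uses it, so $y\in F_k$ and some $p'\in P$ labels a path to $q'$. The pair $p\cdot(a,y)$ also labels a path to $q'$, so by Lemma~\ref{residual} it has the same residual as $p'$. Hence the prefix $y$ of $z$ lies in $Y_P(p,a)$, and $p$ is not stuck.
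\end{proof}

\begin{lemma}\label{correct}
In the ideal run, $\mathcal L(p)$ is the graph of $f_p$ for every state $p$ of $H$.
\end{lemma}
\begin{proof}
We show by induction on $|v|$ that, for all states $p$ and words $z$, we have $(v,z)\in\mathcal L(p)$ if and only if $f_p(v)=z$. For $v=\epsilon$ this follows from the choice of accepting states, because $p$ is not stuck. Let $v=av'$.

If $(v,z)\in\mathcal L(p)$, then $z=yz'$ for some transition $(p,a,y,p')$ and some $(v',z')\in\mathcal L(p')$. By induction $z'=f_{p'}(v')=f_{p\cdot(a,y)}(v')$, so $f_p(v)=z$.

Conversely, let $f_p(v)=z$. Since $p$ is not stuck, $z$ has a prefix in $Y_X(p,a)$. Let $y$ be the shortest one, and write $z=yz'$. Then $y$ is prefix-minimal in $Y_X(p,a)$, so $H$ has a transition $(p,a,y,p')$, and $f_{p'}(v')=f_{p\cdot(a,y)}(v')=z'$. By induction $(v',z')\in\mathcal L(p')$, so $(v,z)\in\mathcal L(p)$.
\end{proof}

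\begin{proof}[Proof of Theorem~\ref{main}]
The ideal $H$ exists by Lemma~\ref{survive} and computes $f_{(\epsilon,\epsilon)}=f$ by Lemma~\ref{correct}. It is locally prefix-preserving by (B), hence unambiguous by (A), so it passes step 3. Each of its reachable states is the first member of $X$ with its residual, so no two of them have the same relation.

It remains to see that the actual run eventually builds this $H$. Form a finite set $W$ from the following inputs.
\begin{enumerate}
\item[(i)] For all $p=(u,x)$ and $p'=(u',x')$ in $K_k$, $a\in\Sigma$ and $y\in F_k$ with $f_{p\cdot(a,y)}\neq f_{p'}$: the words $uav$ and $u'v$, for one $v$ on which these residuals differ.
\item[(ii)] For each deletion of a pair $(u,x)$ in the ideal run: the word $uv$, for one $v$ showing that the pair was stuck.
\item[(iii)] All words of $U_k$.
\end{enumerate}
Suppose that $n\ge k$ and $D\supseteq W$, which holds for all large $n$. By (i), every compatibility test on levels up to $k$ has its ideal answer, so the sets $Y_X(p,a)$ are the ideal ones. By (ii), the ideal deletions can all be repeated. The sets they leave are still closed, since every value known now is also known in the ideal run. The order of deletions is irrelevant, so step 1 finds the ideal level and the ideal $X$. By (i) and (iii), step 2 builds the ideal $H$.
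\end{proof}

\section{Amount of data}

The main proof is complete. We now show in addition that the witnesses can be taken short, by the classical dimension argument for weighted automata~\cite{Schutzenberger}.

\begin{theorem}\label{data}
Let $T$ be trim, functional and locally prefix-preserving. Suppose that the first $k\ge1$ examples of the informant cover $T$ and have total size $N$. Then there is a set of examples, of total size polynomial in $N$, such that the algorithm returns its final, correct hypothesis whenever $n\ge k$ and all these examples have been read.
\end{theorem}
\begin{proof}
The set $W$ has polynomially many words. Since $T$ is covered, it has at most $N$ states and each transition outputs at most $N$ letters. It therefore suffices to choose the words $v$ in (i) and (ii) of polynomial length.

Regard the letters of $\Gamma$ as the nonzero digits in base $b=|\Gamma|+1$. Encode values injectively by $\langle\bot\rangle=0$, $\langle\epsilon\rangle=1$ and $\langle\gamma z\rangle=\gamma+b\langle z\rangle$. For words $t,z$ we have $\langle tz\rangle=c_t+b^{|t|}\langle z\rangle$, where $c_t$ depends only on $t$.

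For a state $q$ of $T$ and a word $s$ in the suffix-closed set $F_kF_k$, put $g_{q,s}(v)=\langle z\rangle$ and $h_{q,s}(v)=1$ if $(v,sz)\in\mathcal L(q)$. If there is no such $z$, put both equal to $0$. These functions span a rational vector space $V$ of dimension $d\le2N^5$.

The space $V$ is closed under the shifts $(\partial_a g)(v)=g(av)$. Indeed, by unambiguity, $(\partial_a g_{q,s},\partial_a h_{q,s})$ is a sum over the transitions $(q,a,y,q')$. Such a transition contributes
\begin{itemize}
\item $(g_{q',s'},\,h_{q',s'})$ if $s=ys'$,
\item $(c_th_{q',\epsilon}+b^{|t|}g_{q',\epsilon},\,h_{q',\epsilon})$ if $y=st$ with $t\ne\epsilon$,
\item $(0,0)$ otherwise.
\end{itemize}
Let $V_i$ consist of the members of $V$ that vanish on all words shorter than $i$. A member $g$ of $V$ lies in $V_{i+1}$ exactly when $g(\epsilon)=0$ and all $\partial_a g$ lie in $V_i$. So the chain $V_0\supseteq V_1\supseteq\cdots$ is constant from its first repetition on. Its intersection is $\{0\}$, hence $V_d=\{0\}$. Thus every nonzero member of $V$ is nonzero on a word shorter than $d$.

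For $r\in\Sigma^*\times F_kF_k$, the function $\langle f_r\rangle$ and the indicator $\chi_r$ of the domain of $f_r$ are iterated shifts of generators with $q=q_0$. They therefore lie in $V$. A witness in (i) is any $v$ at which $\langle f_{p\cdot(a,y)}\rangle-\langle f_{p'}\rangle$ is nonzero. A witness in (ii) is either $\epsilon$, or $av'$ for any $v'$ at which
\[
\chi_{p\cdot(a,\epsilon)}-\sum_y\chi_{p\cdot(a,y)}
\]
is nonzero, where $y$ ranges over the prefix-minimal members of $Y_X(p,a)$ at the time of the deletion. In both cases there is a witness of length at most $d$.
\end{proof}

\section{Conclusions}

Local preservation of prefixes makes every state of the target a residual, and pruning then finds a sufficient finite set of residuals without any normal form. The classes learned by RPNI and OSTIA are included, since deterministic transducers satisfy (B). An automaton is a transducer with empty outputs. A total subsequential function becomes deterministic without state outputs when an end marker is appended to its inputs, and the learner can supply the ill-formed inputs as negative examples itself.

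The limit has no two equivalent states, which is the form of minimality used in the proof in~\cite{MD}. We do not claim that it has the fewest possible states. Any computable normalisation of the limit can be appended, by running it for $n$ steps on the $n$th hypothesis and keeping that hypothesis if it has not finished. Finally, the bound of Theorem~\ref{data} depends on the initial segment that covers the target. It does not give an order-independent polynomial characteristic set in the sense of~\cite{Higuera}, and we leave that question open.

\end{document}
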